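# Which Filters Can a Convolutional Neural Network Condense Onto?

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer convolutional neural network (CNN) with small initialization first aligns its kernels with the leading singular vector of a patch matrix built from the data. We determine which filters can arise in this way. If the image border is unrestricted, every filter can. If opposite borders match, as under circular padding or with a uniform background, a filter can arise exactly when it is determined by the plane waves it annihilates. For grayscale images, this means that the filter is even or odd and has no convolution factor with nonnegative frequency response. Thus box and Prewitt filters occur, while Sobel, Laplacian and narrow Gaussian filters never do. This extends the classical description of extreme eigenvectors of Toeplitz matrices from one dimension to two. We also prove that it fails in three dimensions, by constructing volumetric data whose condensation filter has a strictly positive frequency response.

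## 1 Introduction

Neural networks trained from small weights tend to condense: the input weights of many neurons line up along a few directions (Maennel et al., 2018; Luo et al., 2021). In a two-layer fully-connected tanh network, the initial direction is the label-weighted mean of the inputs (Zhou et al., 2022). Any vector is the mean of some dataset, so the architecture does not restrict the first feature learned.

Zhou et al. (2023) found the corresponding direction for two-layer CNNs. It is the leading right singular vector $v_1$ of a matrix $Z$ whose rows are the patches of the label-weighted mean image. On MNIST and CIFAR10 they observed that $v_1$ is close to the all-ones filter. Since patches overlap, $Z$ is far from an arbitrary matrix. This suggests an inverse question: **as the data vary, which filters can $v_1$ be?**

We answer this question for images, for every filter size and every number of input channels. When opposite borders match, the possible filters are those determined by the plane waves on which they output zero (Theorem 1). In particular, a grayscale CNN condenses onto a filter that erases some frequency completely, whatever the labels are. Every other filter can be produced, but only through the border (Theorem 2). The size of this border effect is bounded by a perimeter term divided by the spectral gap (Corollary 1).

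The restriction is a low-dimensional phenomenon. For three-dimensional convolutions there are data with matching borders whose condensation filter erases no frequency at all (Theorem 3).

## 2 Related works

Xu et al. (2025) survey condensation. For CNNs, Zhou et al. (2023) identify the initial direction under a spectral gap, and Xiang and Chakraborty (2026) prove alignment of ReLU filters in a signal-plus-noise model. Jagadeesan et al. (2022) and Pinson et al. (2023) study the frequency bias of linear CNNs. These works describe what is learned from given data, rather than the set of possible initial directions.

Our question reduces to describing simple extreme eigenvectors of multilevel Toeplitz matrices. The one-level scalar case is classical: the associated polynomial has simple roots on the unit circle (Carathéodory and Fejér, 1911; Pisarenko, 1973; Makhoul, 1981). The usual proof represents a positive semidefinite Toeplitz matrix by a positive measure. With two levels such a measure need not exist (Rudin, 1963). It does exist at low rank (Yang et al., 2016), but a spectral gap puts us in the opposite case of corank one. We know of no earlier classification in that case.

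Our tools come from real algebraic geometry. Hilbert (1893) showed that a nonnegative ternary form becomes a sum of squares after multiplication by a form of lower degree. Blekherman, Sinn, Smith and Velasco (2024) extended this to toric and other surfaces. Lemma 4 below is a dual statement of this kind, and we do not claim it as new. We include a short proof using the extreme-ray and sign-counting method of Blekherman (2012) and Blekherman et al. (2019, 2024).

For Theorem 3 we borrow from Blekherman et al. (2019) the idea of obstructing multipliers by isolated real points of a rational curve and then perturbing those points away. Here one plane curve has too few such points. The new steps are a fibre product of two curves and a descent that transfers the obstruction to a threefold.

## 3 Preliminaries

### 3.1 Some notations

Let $k$ be the number of spatial dimensions, $C$ the number of input channels, and $m\ge2$ the filter size. A *filter* is a real array $w=(w_{p,\alpha})$ with $p\in\{0,\dots,m-1\}^k$ and $1\le\alpha\le C$.

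For an array $g$ indexed by $\prod_j\{0,\dots,d_j\}$, its centered frequency response is
$$\hat g(\omega)=\sum_p g_p\,e^{i(p-d/2)\cdot\omega},\qquad \omega\in\mathbb R^k.$$
We call $g$ *even* if $g_{d-p}=g_p$ and *odd* if $g_{d-p}=-g_p$.

A *blind wave* of $w$ is a pair $(\omega,\xi)\in\mathbb R^k\times\mathbb C^C$ with $\sum_\alpha\xi_\alpha\hat w_\alpha(\omega)=0$. Equivalently, $w$ outputs zero on the plane wave $u\mapsto\xi e^{i\omega\cdot u}$.

A single-channel filter has a *nonnegative factor* if it is a full convolution $w=g*w'$ of real arrays with $\hat g\ge0$. Here $g$ has side lengths $e_j+1$, $w'$ has side lengths $m-e_j$, and $e\ne0$. The cofactor $w'$ may be a scalar.

### 3.2 Problem setup

The samples $(x_i,y_i)$, $i\le n$, have inputs on the grid $\{0,\dots,S-1\}^k$. Put $N=S-m+1$. The network
$$f(x)=\sum_{\beta=1}^M\ \sum_{u\in\{0,\dots,N-1\}^k}a_{u,\beta}\,\sigma\Big(\sum_{p,\alpha}x_{u+p,\alpha}W_{p,\alpha,\beta}+b_\beta\Big)$$
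is trained by gradient flow on the quadratic loss. With $z=\frac1n\sum_i y_ix_i$ and $\bar y=\frac1n\sum_i y_i$, define $Z$ by
$$\big(Z(w,b)\big)_u=\sum_{p,\alpha}z_{u+p,\alpha}w_{p,\alpha}+\bar y\,b .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its singular values and $v_1$ its leading right singular vector.

Suppose that $\sigma\in C^2$ has bounded first and second derivatives, with $\sigma(0)=0$ and $\sigma'(0)=1$. In every dimension, the flow linearized at the origin is
$$\tfrac{d}{dt}(W_\beta,b_\beta)=Z^{\mathsf T}a_\beta,\qquad \tfrac{d}{dt}a_\beta=Z(W_\beta,b_\beta).$$
If $\lambda_1>\lambda_2$, this flow aligns the kernels with $\pm v_1$. Zhou et al. (2023, Theorem 1) show for images that the nonlinear network attains this alignment as $M\to\infty$, from Gaussian initialization of variance $M^{-\gamma}$ with $\gamma>1$. All our results are statements about $v_1$.

**Definition 1.** A nonzero filter $w$ is a *condensation filter* if, for some $S$ and some dataset, $\lambda_1>\lambda_2$ and $v_1$ is proportional to $(w,b)$ for some $b$.

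**Definition 2.** A dataset has *matching borders* if $z$ is the restriction of an array with period $N$ in each spatial direction. A condensation filter arising from such a dataset is a *bulk condensation filter*.

For images, matching means that the first $m-1$ rows of $z$ equal the last $m-1$ rows, and likewise for columns. This holds for every dataset under circular padding, and under zero padding of width $m-1$. It also holds without padding if each image is constant on a margin of width $m-1$.

## 4 Condensation filters in examples

The table applies Theorem 1 below to familiar $3\times3$ grayscale filters. Responses are given up to a scalar.

| Filter | Frequency response | Bulk condensation filter? |
|---|---|---|
| All-ones | $(1+2\cos\omega_1)(1+2\cos\omega_2)$ | yes |
| Prewitt | $\sin\omega_1\,(1+2\cos\omega_2)$ | yes |
| Sobel | $\sin\omega_1\,(1+\cos\omega_2)$ | no |
| Laplacian | $2-\cos\omega_1-\cos\omega_2$ | no |
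| Identity | $1$ | no |
| Gaussian $(a,1,a)^{\otimes2}$, $0<a<1$ | $(1+2a\cos\omega_1)(1+2a\cos\omega_2)$ | exactly when $a>1/2$ |

The Sobel filter is a limit of bulk condensation filters, as one sees by replacing $(1,2,1)$ with $(1,2-\epsilon,1)$. The identity and the Gaussians with $a<1/2$ have strictly positive responses, so they lie at a positive distance from all bulk condensation filters.

## 5 Theory

**Theorem 1.** *Let $k\le2$ and let $w$ be a nonzero filter. The following are equivalent.*

1. *$w$ is a bulk condensation filter.*
2. *Every filter of the same size that annihilates all blind waves of $w$ is a multiple of $w$.*

*If $C=1$, they are also equivalent to:*

3. *$w$ is even or odd and has no nonnegative factor.*

In particular, the response of a grayscale bulk condensation filter always has a zero. The next result shows that the condition on the border is necessary.

**Theorem 2.** *Let $k=2$. For any $m$ and $C$, every nonzero filter is a condensation filter.*

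In both theorems, two samples with labels $\pm1$ and positive pixels suffice. The following corollary limits the border effect for an arbitrary dataset.

**Corollary 1.** *Let $k=2$ and $C=1$. Take any dataset with $\lambda_1>\lambda_2$, and write the unit vector $v_1$ as $(w,b)$. Put*
$$\zeta=\max\{|\bar y|,\|z\|_\infty\},\qquad \kappa=\frac{2(m-1)N(m^2+1)\zeta^2}{\lambda_1^2-\lambda_2^2}.$$
*Then $w$ is within Euclidean distance $3\kappa$ of the set of bulk condensation filters, and $\min_\omega|\hat w(\omega)|\le3m\kappa$.*

The numerator grows like the perimeter of the image. If the gap grows like the area, then $\kappa=O(1/N)$ for fixed $m$ and $\zeta$.

Finally, the restriction $k\le2$ in Theorem 1 is sharp.

**Theorem 3.** *Let $k=3$, $C=1$ and $m=33$. There is a bulk condensation filter $w$ with $\hat w(\omega)>0$ for all $\omega\in\mathbb R^3$.*

The change of behavior has an algebraic cause. A real response $v$ is selected by some dataset with matching borders precisely when $v$ divides no nontrivial sum of squares of responses of the same size. In two variables, Hilbert's phenomenon provides such a sum for every positive $v$. In three variables we construct a positive $v$ for which there is none. All proofs are in the appendices.

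## 6 Conclusion

Up to border effects, convolution restricts the first filter that a two-layer CNN can learn from images: the filter must be determined by the waves it erases. This is the only restriction, and it fails for volumes. Our results concern the initial direction under a spectral gap. The size $33$ in Theorem 3 comes from the construction, and the smallest possible size remains open.

## Appendix A. Preliminaries

### A.1 From data to quadratic forms

We extend filters by zero outside their index box. A *Toeplitz form* in a filter $\varphi$ is a linear combination of the correlations $\sum_p\varphi_{p,\alpha}\varphi_{p+t,\alpha'}$. For $k=2$, a *row correlation* is $\sum_q\varphi_{(i,q),\alpha}\varphi_{(i',q+t),\alpha'}$. *Column correlations* are defined in the same way.

**Lemma 1.** *Let $E$ be a positive semidefinite quadratic form on filters with kernel $\mathbb Rw$, where $w\neq0$. If $E$ is Toeplitz, then $w$ is a bulk condensation filter. If $k=2$ and $E$ is a linear combination of row and column correlations, then $w$ is a condensation filter.*

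*Proof.* We construct $z$ with $\|Z(\varphi,0)\|^2=\lambda\|\varphi\|^2-E(\varphi)$ for some $\lambda>0$. For pixels $r,r'$ in channels $\alpha,\alpha'$, put
$$B_{r,r'}(\varphi)=\sum_{u\in\{0,\dots,N-1\}^k}\varphi_{r-u,\alpha}\,\varphi_{r'-u,\alpha'}.$$
Then $\|Z(\varphi,0)\|^2=\sum z_rz_{r'}B_{r,r'}(\varphi)$. Groups of pixels contribute additively if no window meets two groups, and $S$ may be as large as we need.

If $r,r'$ are far from the border, then $B_{r,r'}$ is an arbitrary correlation and $B_{r,r}=\|\varphi_\alpha\|^2$.

If $k=2$ and $r,r'$ lie in rows $i,i'\le m-1$, far from the corners and with column offset $t$, then
$$B_{r,r'}=\sum_{j\ge0}\sum_q\varphi_{(i-j,q),\alpha}\,\varphi_{(i'-j,q+t),\alpha'}.$$
By taking differences, these forms span all row correlations. Here $B_{r,r}$ is the squared norm of rows $0,\dots,i$ of $\varphi_\alpha$. If $i<m-1$, an isolated pixel in row $N+i$ supplies the squared norm of the remaining rows. Columns are treated in the same way.

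In all cases, isolated pixels can therefore complete $B_{r,r}$ to $\|\varphi\|^2$. Write $E$ as a sum of terms $cB_{r,r'}$. For each term, place $\sqrt{|c|/2}$ at $r$ and $-\operatorname{sign}(c)\sqrt{|c|/2}$ at $r'$, adding the values if the two entries coincide. Then complete the two diagonal terms. The total contribution is $|c|\|\varphi\|^2-cB_{r,r'}$. Placing the groups far apart gives the required $z$. In the Toeplitz case $z$ vanishes near the border, so its borders match.

Take the two samples $x_\pm=K\pm z$ with labels $\pm1$, where $K$ is a large constant. Their weighted mean is $z$, and $\bar y=0$. Hence $Z^{\mathsf T}Z=(\lambda I-E)\oplus0$. Its largest eigenvalue is simple, with eigenvector $(w,0)$. ∎

**Lemma 2.** *A nonzero filter $w$ is a bulk condensation filter if and only if $\mathbb Rw$ is the kernel of a positive semidefinite Toeplitz form.*

*Proof.* One direction is Lemma 1. For the other, $u$ ranges over a full period of $z$, so
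$$\|Z(\varphi,b)\|^2=T_0(\varphi)+2\bar yb\,\ell(\varphi)+N^k\bar y^2b^2.$$
Here $T_0$ is Toeplitz and $\ell(\varphi)=\sum_\alpha s_\alpha\sum_p\varphi_{p,\alpha}$, where $s_\alpha$ is the sum of channel $\alpha$ of $z$ over a period. Since $w\ne0$ and $\lambda_1$ is simple, $(0,1)$ is not a leading singular vector. Thus $\lambda_1^2>N^k\bar y^2$. Minimizing $\lambda_1^2\|(\varphi,b)\|^2-\|Z(\varphi,b)\|^2$ over $b$ gives
$$\lambda_1^2\|\varphi\|^2-T_0(\varphi)-\frac{\bar y^2\,\ell(\varphi)^2}{\lambda_1^2-N^k\bar y^2}.$$
This form is Toeplitz and positive semidefinite, with kernel $\mathbb Rw$. ∎

### A.2 From filters to polynomials

Let $X=(\mathbb P^1)^k$. Let $R_d$ be the space of real forms of multidegree $d$ in the pairs $(c_j,s_j)$, and put $\rho_j=c_j^2+s_j^2$. Setting $(c_j,s_j)=(\cos\frac{\omega_j}2,\sin\frac{\omega_j}2)$ gives
$$e^{i(p-d/2)\cdot\omega}=\prod_j(c_j+is_j)^{p_j}(c_j-is_j)^{d_j-p_j}=:E_p.$$
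So frequency responses identify complex arrays with $R_d\otimes\mathbb C$, and convolution becomes multiplication.

The product $E_p\overline{E_q}$ depends only on $p-q$, and the distinct products form a basis of $R_{2d}\otimes\mathbb C$. Hence the single-channel Hermitian Toeplitz forms are exactly
$$h\longmapsto L\big((\operatorname{Re}h)^2\big)+L\big((\operatorname{Im}h)^2\big),\qquad L\in R_{2d}^*.$$

**Definition 3.** A nonzero $v\in R_d$ is *exposed* if some $L\in R_{2d}^*$ satisfies $L(h^2)\ge0$ for all $h\in R_d$, with equality exactly on $\mathbb Rv$.

Thus a complex array spans the kernel of a positive semidefinite Hermitian Toeplitz form exactly when its response is a scalar multiple of an exposed form. Real Toeplitz forms extend to Hermitian ones, and Hermitian ones restrict to real ones. By Lemma 2, for $C=1$,
$$w\text{ is a bulk condensation filter}\iff\hat w\text{ is a nonzero complex multiple of an exposed form.}\tag{1}$$

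**Lemma 3.** *Let $0\ne v\in R_d$, with $k$ arbitrary.*

*(a) Suppose $v$ is not exposed, and let $H$ be a hyperplane of $R_d$ not containing $v$. Then there are at most $\dim H$ forms $h_i\in H$, not all zero, with $v\mid\sum h_i^2$.*

*(b) Every real factor of an exposed form is exposed.*

*(c) The exposed forms are an open subset of $R_d$.*

*Proof.* (a) The set $\{\sum h_i^2:h_i\in H,\ \sum\|h_i\|^2=1\}$ is a linear image of the trace-one positive semidefinite matrices on $H$. So it is compact and convex, and $\dim H$ squares suffice. If it missed $vR_d$, some $L$ would be positive on it and zero on $vR_d$. That $L$ would expose $v$.

(b) If $L$ exposes $gv'$, then $G\mapsto L(v'^2G)$ exposes $g$.

(c) Let $L$ expose $v$, so that $L(vR_d)=0$. Multiplication by a nonzero form is injective, so the annihilator of $v'R_d$ varies continuously with $v'\ne0$. For $v'$ near $v$, choose $L'$ near $L$ in this annihilator. Then $L'(h^2)$ remains positive definite on a fixed complement of $v$, and $L'$ exposes $v'$. ∎

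Below we use the cohomology of line bundles on $X$ given by the Künneth formula. In particular, $H^1(\mathcal O(e))=0$ if all $e_j\ge0$, and also if $k=2$ and both $e_j<0$.

## Appendix B. Images with a single channel

**Lemma 4.** *Let $k\le2$ and $d\ne0$. A form $v\in R_d$ with no zero on $X(\mathbb R)$ is not exposed.*

*Proof.* After discarding variables, assume that all $d_j>0$. Suppose that $v$ is exposed. The cone
$$\{L\in R_{2d}^*:\ L(v^2)=0,\ L(h^2)\ge0\text{ for all }h\in R_d\}$$
is then nonzero and closed. It contains no line, because squares span $R_{2d}$. Let $L$ span an extreme ray, and let $U\ni v$ be the kernel of $h\mapsto L(h^2)$.

If a real functional $L'$ vanishes on $UR_d$, then $L\pm\epsilon L'$ lie in the cone for small $\epsilon$, so $L'$ is a multiple of $L$. Suppose that $U$ had a common zero $p\in X(\mathbb C)$. The real and imaginary parts of evaluation at $p$ would both be multiples of $L$. Since $R_{2d}$ embeds $X$, the point $p$ would be real, which is impossible because $v(p)=0$. So $U$ has no common zero.

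If $k=1$, then $U_{\mathbb C}$ contains two coprime forms. Their multiples span a space of dimension $2(d+1)-1=\dim R_{2d}$. Hence $L=0$, a contradiction.

Let $k=2$ and $D=d_1d_2$. The set
$$\{(f,g,p)\in U_{\mathbb C}^2\times X:\ f(p)=g(p)=0\}$$
is a vector bundle over $X$, so it is smooth and irreducible. By generic smoothness, it is an unramified covering over a nonempty Zariski open set $\Omega\subset U_{\mathbb C}^2$. This covering is connected. Each fibre $\Gamma$ is a transversal intersection of $2D$ points.

Apply the Koszul sequence
$$0\to\mathcal O(e-2d)\to\mathcal O(e-d)^2\to\mathcal I_\Gamma(e)\to0$$
with $e=d$ and $e=2d$. In both degrees, the forms vanishing on $\Gamma$ are those in the ideal $(f,g)$. In degree $2d$ this space has codimension $2D$, and $L$ annihilates it. Therefore $L=\sum_{p\in\Gamma}c_p\operatorname{ev}_p$, uniquely once representatives of the points are chosen.

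Locally, $c_p$ is a holomorphic function on the connected covering. It is not identically zero, because $L\neq0$. The pairs $(f,g)$ for which some $c_p$ vanishes thus form a proper analytic subset of $\Omega$, which contains no open set of real pairs. Choose a real pair in $\Omega$ outside this subset, with $f$ so close to $v$ that it has no real zero.

Then $\Gamma$ consists of $D$ conjugate pairs $p_j,\bar p_j$, and uniqueness makes their coefficients conjugate. So
$$L(h^2)=2\sum_{j=1}^D\operatorname{Re}\Big[\big(\sqrt{c_j}\,h(p_j)\big)^2\Big],\qquad c_j\ne0.$$
The $D$ real equations $\operatorname{Re}(\sqrt{c_j}\,h(p_j))=0$ define a subspace of $R_d$ of dimension at least $d_1+d_2+1\ge3$. On this subspace,
$$0\le L(h^2)=-2\sum_j|c_j|\,|h(p_j)|^2.$$
Its elements therefore vanish on $\Gamma$ and lie in the two-dimensional span of $f$ and $g$. This is a contradiction. ∎

We use the sign-change criterion (Bochnak et al., 1998, Theorem 4.5.1): an irreducible real polynomial that takes both signs divides every polynomial vanishing on its real zeros. For forms, it is enough that $h$ vanish on the zeros in $X(\mathbb R)$, as one sees by applying the criterion to $h\prod_j\rho_j$.

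**Proposition 1.** *For $k\le2$ and $0\ne v\in R_d$, the following are equivalent.*

*(a) $v$ is exposed.*

*(b) $v$ has no nonconstant nonnegative factor.*

*(c) Up to a scalar, $v$ is a product of pairwise coprime irreducible real forms, each taking both signs.*

*Proof.* Assume (a), and let $g$ be a nonconstant nonnegative factor. Its multidegree $e$ is even. By Lemma 3(b,c), the form $g+\tau\prod_j\rho_j^{e_j/2}$ is exposed for small $\tau>0$. This contradicts Lemma 4, so (b) holds.

If (c) fails, then $v$ has a repeated factor or an irreducible factor of constant sign, so (b) fails.

Assume (c). By the sign-change criterion, any $h\in R_d$ vanishing on the real zeros of $v$ is a multiple of $v$. Finitely many of these zeros already impose this condition. The sum of the evaluations at them exposes $v$. ∎

**Proof of Theorem 1, equivalence of 1 and 3.** For real $w$, conjugating $\hat w$ corresponds to reversing $w$. So $\hat w$ is a multiple of a real form $v$ exactly when $w$ is even or odd. In that case $v(-\omega)=\pm v(\omega)$.

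By (1) and Proposition 1, it remains to check that if $v$ has a nonconstant nonnegative factor, then it has one that is the response of a real array. Since (c) fails, we can choose a nonnegative factor $g$ that is irreducible or the square of an irreducible form. The reflection $g^*(\omega)=g(-\omega)$ also divides $v$. Either $g^*=g$ or the two are coprime. Accordingly, $g$ or $gg^*$ is a nonnegative factor of $v$ that is even in $\omega$. It is the response of a real array, and the cofactor of that array in $w$ is then real too. ∎

## Appendix C. Images with multiple channels

**Proof of Theorem 1, equivalence of 1 and 2.** Assume 2. Finitely many blind waves $(\omega^j,\xi^j)$ already cut out $\mathbb Rw$. The Toeplitz form $\sum_j|\sum_\alpha\xi^j_\alpha\hat\varphi_\alpha(\omega^j)|^2$ has kernel $\mathbb Rw$, and Lemma 2 gives 1.

Assume 1. Let $T$ be the form from Lemma 2, extended to complex filters. Write $\hat w_\alpha=g\psi_\alpha$, where $g$ has multidegree $e$ and $\gcd_\alpha\psi_\alpha=1$. Convolution commutes with shifts, so $h\mapsto T(h\psi)$ is a single-channel Hermitian Toeplitz form on $R_e\otimes\mathbb C$. It is positive semidefinite with kernel $\mathbb Cg$. After scaling, $g$ is real and exposed, so it satisfies Proposition 1(c).

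Let $\varphi$ annihilate all blind waves of $w$. Then $\hat\varphi(\omega)\in\mathbb C\hat w(\omega)$ for every $\omega$. Hence $\hat\varphi_\alpha\psi_{\alpha'}=\hat\varphi_{\alpha'}\psi_\alpha$ identically. Coprimality gives $\hat\varphi=h\psi$ with $h\in R_e\otimes\mathbb C$.

Moreover, $\hat\varphi$ vanishes at every real zero of $g$. The sign-change criterion, applied to real and imaginary parts, shows that $g$ divides every $h\psi_\alpha$. So $g$ divides $h$. The degrees agree, and $\varphi$ is a multiple of $w$. ∎

## Appendix D. Images with arbitrary borders

**Proof of Theorem 2.** Write each row of a filter as a polynomial $\varphi_{i,\alpha}(t_2)=\sum_q\varphi_{(i,q),\alpha}t_2^q$. With the Euclidean norm on coefficients, put
$$E_1(\varphi)=\sum_{(i,\alpha),(i',\alpha')}\|\varphi_{i,\alpha}w_{i',\alpha'}-\varphi_{i',\alpha'}w_{i,\alpha}\|^2.$$
This is a linear combination of row correlations. If it vanishes, then the generating polynomials satisfy $\varphi_\alpha(t_1,t_2)=r(t_2)\,w_\alpha(t_1,t_2)$ for one rational function $r$ and all $\alpha$.

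Define $E_2$ from the columns in the same way. If $E_2$ also vanishes, then $r$ depends only on $t_1$, so it is constant. Thus $E_1+E_2$ has kernel $\mathbb Rw$, and Lemma 1 applies. ∎

**Proof of Corollary 1.** Let $Z^\circ$ be built from $\bar y$ and the periodic image $z^\circ_u=z_{u\bmod N}$. It differs from $Z$ in at most $2(m-1)N$ rows. Every row of either matrix has squared norm at most $(m^2+1)\zeta^2$. So $Z^{\mathsf T}Z-Z^{\circ\mathsf T}Z^\circ$ is a difference of two positive semidefinite matrices of norm at most $\kappa(\lambda_1^2-\lambda_2^2)$, and its norm obeys the same bound.

If $\kappa<1/2$, the leading singular value of $Z^\circ$ is simple by Weyl's inequality. For symmetric matrices, suitably signed leading unit eigenvectors differ by at most $2^{3/2}$ times the norm of the perturbation divided by the gap (Yu et al., 2015). Thus $\|w-w^\circ\|\le3\kappa$, where $w^\circ$ is zero or a bulk condensation filter. If $\kappa\ge1/2$, the same bound holds with $w^\circ=0$.

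Zero is a limit of bulk condensation filters by scaling, which proves the first claim. The second follows because $\hat w^\circ$ has a zero by Theorem 1, and $|\hat w-\hat w^\circ|\le m\|w-w^\circ\|$. ∎

## Appendix E. Three-dimensional convolutions

By (1), we need a positive exposed form that is even in $\omega$. The data play no further role, so we reuse some letters. From now on, $x,y,z$ are the affine coordinates $\tan(\omega_j/2)$, and
$$n=8,\qquad \mathbf n=(n,n,n),\qquad \rho(x)=1+x^2.$$
We identify $R_e$ with the polynomials of degree at most $e_j$ in the $j$-th variable. Zeros and signs always refer to forms on the projective space $X$, including its points at infinity.

### E.1 A curve with many isolated real points

Let $\psi(t)=(t-1)/(t+1)$. Define $\Phi=(\Phi_1,\Phi_2):\mathbb P^1\to\mathbb P^1\times\mathbb P^1$ by
$$\Phi_1(t)=t^n,\qquad\Phi_2(t)=\prod_{j=1}^n\big(\psi(t)-j\eta\big).$$
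For $t=re^{i\theta}$ in the upper half-plane, $\cot\arg\psi(t)=(r-r^{-1})/(2\sin\theta)$. So $t\mapsto(\arg t,\arg\psi(t))$ is a diffeomorphism onto $(0,\pi)^2$. When $\eta=0$, the system $\operatorname{Im}\Phi_1=\operatorname{Im}\Phi_2=0$ therefore has $J=(n-1)^2$ nondegenerate solutions in the upper half-plane. They persist for small $\eta>0$. Fix such an $\eta$, call the solutions $t_1,\dots,t_J$, and put $p_j=\Phi(t_j)$.

The fibre $\Phi_2^{-1}(0)$ consists of $n$ distinct positive numbers, on which $\Phi_1$ takes distinct values. Hence $\Phi$ is birational onto an irreducible curve $P_0=0$, with $P_0\in R_{(n,n)}$. There is also an open interval $I\ni0$ over which every fibre of $\Phi_2$ consists of $n$ distinct real points.

**Lemma 5.** *There are $f_1,P_1\in R_{(n,n)}$ with the following properties.*

*(a) $f_1$ is positive on $\Phi(\mathbb{RP}^1)$ and negative at every $p_j$.*

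*(b) For small $\delta>0$, $f_1$ is positive at every real zero of $P_\delta=P_0+\delta P_1$.*

*Proof.* Pullback by $\Phi$ maps $R_{(n,n)}$ to the real binary forms of degree $2n^2$, with kernel $\mathbb RP_0$. Its image has codimension $2n^2+1-(n^2+2n)=J$.

Each $t$ in the upper half-plane with $\Phi(t)$ real imposes one real linear condition on this image: the value at $t$ must lie on a fixed real line in $\mathbb C$. Real polynomials of degree at most $2n^2$ take arbitrary complex values at any $n^2$ points of the upper half-plane. Since $J+1\le n^2$, any $J+1$ such conditions would be independent. So the $t_j$ are the only such points, and their conditions define the image exactly. This has three consequences.

- The real zero set of $P_0$ is $\Phi(\mathbb{RP}^1)\cup\{p_1,\dots,p_J\}$.
- Forms in $R_{(n,n)}$ take arbitrary real values at $p_1,\dots,p_J$.
- Some $f_0\in R_{(n,n)}$ pulls back to $\rho(t)^{2n-1}\prod_j(t-t_j)(t-\bar t_j)$.

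The form $f_0$ is positive on $\Phi(\mathbb{RP}^1)$ and zero at each $p_j$. Subtracting a small positive form gives $f_1$ as in (a).

In particular, each $p_j$ is an isolated real zero of $P_0$, so $P_0$ has constant sign on a punctured neighborhood of it. Choose $P_1$ to have that sign at $p_j$, for every $j$. For $\delta>0$, the form $P_\delta$ then has no zero in fixed neighborhoods of the $p_j$. On the rest of the compact set $\{f_1\le0\}$, the form $P_0$ does not vanish. This gives (b). ∎

### E.2 The fibre product

Choose a real Möbius map $\mu$ with $\mu(\mathbb{RP}^1\setminus I)\subset I$. Thus every real $y$ satisfies $y\in I$ or $\mu(y)\in I$. Using linear substitution in forms, put
$$Q_\delta(z,y)=P_\delta(z,\mu(y)),\qquad f=f_1(x,y)\,f_1(z,\mu(y))\,\rho(x)^{n/2}\rho(z)^{n/2}\in R_{2\mathbf n}.$$
The condition on $\mu$ is open, so we may also require two generic properties.

- **(G1)** The maps $\mu\circ\Phi_2$ and $\Phi_2$ have no common critical value.
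- **(G2)** The coefficient of $x^n$ in $P_0$ and the coefficient of $z^n$ in $Q_0$ have no common zero $y\in\mathbb P^1(\mathbb C)$.

Property (G2) persists for small $\delta$. It makes $P_\delta$ and $Q_\delta$ coprime, because a common factor could depend only on $y$. They therefore define a complete intersection curve $\mathcal C_\delta\subset(\mathbb P^1)^3$. Let $\mathcal J_\delta(e)\subset R_e$ be the space of forms vanishing on this scheme. The Koszul sequence
$$0\to\mathcal O(e-(n,2n,n))\to\mathcal O(e-(n,n,0))\oplus\mathcal O(e-(0,n,n))\to\mathcal I_{\mathcal C_\delta}(e)\to0$$
gives
$$\mathcal J_\delta(e)=P_\delta R_{e-(n,n,0)}+Q_\delta R_{e-(0,n,n)}\qquad\text{for }e\ge(n,2n,n).\tag{2}$$

For every $e\ge\mathbf n$, the middle term has no $H^1$, so $\dim\mathcal J_\delta(e)$ is independent of $\delta$. The spaces in (2) therefore vary continuously with $\delta$. So does $\mathcal J_\delta(\mathbf n)$, since it has constant dimension and consists of the $B$ with $BR_{(0,n,0)}\subset\mathcal J_\delta(n,2n,n)$.

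**Lemma 6.** *For all sufficiently small $\delta\ge0$, the following holds. If $A_i\in R_{2\mathbf n}$ and $B_i\in R_{\mathbf n}$ satisfy*
$$\sum A_i^2-f\sum B_i^2\in\mathcal J_\delta(4\mathbf n),$$
*then all $A_i\in\mathcal J_\delta(2\mathbf n)$ and all $B_i\in\mathcal J_\delta(\mathbf n)$.*

*Proof.* First let $\delta=0$. The curve
$$\widetilde{\mathcal C}=\{(t,s)\in\mathbb P^1\times\mathbb P^1:\ \mu(\Phi_2(t))=\Phi_2(s)\}$$
has bidegree $(n,n)$. It is smooth by (G1), and hence irreducible. The map $\nu(t,s)=(\Phi_1(t),\Phi_2(t),\Phi_1(s))$ sends it onto $\mathcal C_0$. For generic $y$, both $P_0(\cdot,y)$ and $Q_0(\cdot,y)$ have simple roots. So $\mathcal C_0$ is a generically reduced complete intersection, and is therefore reduced.

Let $t$ be one of the $2J$ numbers $t_j,\bar t_j$. Then $\Phi_2(t)$ is real and lies outside $I$, so $\mu(\Phi_2(t))\in I$. There are thus $n$ distinct real $s$ with $(t,s)\in\widetilde{\mathcal C}$. At each of them, $\nu(t,s)$ is real and $f<0$ by Lemma 5(a). Exchanging the roles of $t$ and $s$ gives as many further points. In total we obtain
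$$4n(n-1)^2=1568$$
points of $\widetilde{\mathcal C}$. The assumed relation forces every $B_i\circ\nu$ to vanish at all of them.

The form $B_i\circ\nu$ has bidegree $(2n^2,n^2)$. Unless it vanishes identically on $\widetilde{\mathcal C}$, Bézout's theorem allows it at most
$$3n^3=1536$$
zeros there. Hence every $B_i$ vanishes on $\mathcal C_0$, and so does $\sum A_i^2$. The open arcs $I$ and $\mu^{-1}(I)$ cover the circle, so they overlap. Thus $\widetilde{\mathcal C}$ has infinitely many real points, and every $A_i$ vanishes on $\mathcal C_0$.

Now suppose that the claim fails along a sequence $\delta\to0$. Project the $A_i$ and $B_i$ onto the orthogonal complements of $\mathcal J_\delta(2\mathbf n)$ and $\mathcal J_\delta(\mathbf n)$. This preserves the relation. Diagonalize the Gram matrices to bound the number of squares, and normalize $\sum\|A_i\|^2+\sum\|B_i\|^2=1$. By continuity of the spaces $\mathcal J_\delta$, a convergent subsequence contradicts the case $\delta=0$. ∎

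Fix a small $\delta>0$ and drop it from the notation. By Lemma 5(b), $f$ is positive at every real point of $\mathcal C$.

### E.3 From the curve to a surface

Define the polynomials
$$Y=P(x,y)+Q(z,y)\in R_{\mathbf n},\qquad F=f+K\big(\rho(z)^nP^2+\rho(x)^nQ^2\big)\in R_{2\mathbf n}.$$
By compactness we can fix $K$ so large that $F>0$ on $X(\mathbb R)$. Both $Y$ and $F-f$ vanish on $\mathcal C$.

By (G2), $Y$ has degree exactly $n$ in each variable, so divisibility by $Y$ means the same for polynomials and for forms. Also, $P-c$ is coprime to $Y$ for every $c\in\mathbb C$. Indeed, a common factor divides both $P-c$ and $Q+c$. It then depends only on $y$ and divides both coefficients in (G2). Consequently,
$$\text{every nonzero polynomial in }P\text{ is coprime to }Y.\tag{3}$$

**Lemma 7.** *If $A_i\in R_{2\mathbf n}$, $B_i\in R_{\mathbf n}$ and $Y\mid\sum A_i^2-F\sum B_i^2$, then $Y$ divides every $A_i$ and every $B_i$.*

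*Proof.* By Lemma 6, the $A_i$ and $B_i$ vanish on $\mathcal C$. Regard $B_i$ as an element of $R_{(n,2n,n)}$. By (2), $B_i=PB_i'+QB_i''$, where $B_i'$ and $B_i''$ have degree at most $n$ in each variable. Similarly $A_i=PA_i'+QA_i''$, with degrees at most $2n$. Since $Q\equiv-P$ modulo $Y$,
$$A_i\equiv PA_i^{(1)},\qquad B_i\equiv PB_i^{(1)}\pmod Y,$$
with $A_i^{(1)}\in R_{2\mathbf n}$ and $B_i^{(1)}\in R_{\mathbf n}$.

By (3) we may cancel $P^2$, so the new polynomials satisfy the hypothesis again. Iterating gives $B_i\equiv P^jB_i^{(j)}$ with $B_i^{(j)}\in R_{\mathbf n}$ for every $j\ge0$. This space is finite dimensional, so there is a nontrivial linear relation $\sum_{j\le r}c_jB_i^{(j)}=0$. Multiplying it by $P^r$ gives
$$\Big(\sum_{j\le r}c_jP^{r-j}\Big)B_i\equiv0\pmod Y.$$
By (3), $Y\mid B_i$. The same argument applies to $A_i$. ∎

### E.4 A positive exposed form

**Proposition 2.** *For small $\epsilon>0$, the strictly positive form $v=Y^2+\epsilon^2F\in R_{(16,16,16)}$ is exposed.*

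*Proof.* Choose complements
$$R_{2\mathbf n}=\mathcal A\oplus YR_{\mathbf n},\qquad R_{\mathbf n}=\mathcal B\oplus\mathbb RY.$$
The hyperplane $\mathcal A\oplus Y\mathcal B$ does not contain $Y^2$, so it does not contain $v$ for small $\epsilon$.

Suppose that $v$ is not exposed along a sequence $\epsilon\to0$. Lemma 3(a) gives a bounded number of forms
$$h_i=A_i+\epsilon^{-1}YB_i,\qquad A_i\in\mathcal A,\quad B_i\in\mathcal B,$$
with $v\mid\sum h_i^2$. Normalize $\sum\|A_i\|^2+\sum\|B_i\|^2=1$. Since $\epsilon^{-2}Y^2\equiv-F$ modulo $v$, there is $q\in R_{2\mathbf n}$ with
$$\sum A_i^2-F\sum B_i^2+2\epsilon^{-1}Y\sum A_iB_i=vq.$$
The left side is $O(\epsilon^{-1})$. Multiplication by $v$ tends to multiplication by $Y^2$, which is injective, so $q=O(\epsilon^{-1})$. Reducing modulo $Y$ gives
$$\sum A_i^2-F\sum B_i^2\equiv\epsilon^2Fq=O(\epsilon).$$
A convergent subsequence now yields $A_i\in\mathcal A$ and $B_i\in\mathcal B$, not all zero, that satisfy the hypothesis of Lemma 7. They are then all divisible by $Y$, contrary to the choice of $\mathcal A$ and $\mathcal B$. ∎

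**Proof of Theorem 3.** It remains to make $v$ even. Let $L$ expose $v$, and write $x_1,x_2,x_3$ for the coordinates. For $\tau>0$ put
$$u_j=(x_j^2-1)/\tau,\qquad \tilde v(x_1,x_2,x_3)=v(u_1,u_2,u_3)\in R_{(32,32,32)}.$$
This form is strictly positive and even in each variable.

Every polynomial has a unique expansion $h=\sum_{T\subset\{1,2,3\}}h_T(u)\prod_{j\in T}x_j$. If $h\in R_{(32,32,32)}$, then $h_T$ has degree at most $15$ in $u_j$ for $j\in T$, and at most $16$ otherwise. Define $\tilde L(G)=L(G_\emptyset)$ on $R_{(64,64,64)}$. Then
$$\tilde L(h^2)=\sum_TL\Big(h_T^2\prod_{j\in T}(1+\tau u_j)\Big).$$

Being strictly positive as a form, $v$ has degree exactly $16$ in each variable. So for $T\ne\emptyset$, the corresponding summand is positive definite in $h_T$ at $\tau=0$, and hence for small $\tau$. The summand for $T=\emptyset$ is positive semidefinite with kernel $\mathbb Rv$. Therefore $\tilde L$ exposes $\tilde v$.

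Since $\tilde v$ is real and even in $\omega$, it is the response of a real $33\times33\times33$ filter. By (1), this is a bulk condensation filter, and its response is strictly positive. ∎
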